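# The price of computing margin-based generalization bounds for convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical fat-shattering dimension $d$ of a class of voting classifiers gives error bounds of order $d/n$ for classifiers with small margin error. We ask how much of such a bound survives when it must be computed in polynomial time, with the base class available through empirical risk minimization. We answer this up to factors polylogarithmic in $n$, the inverse margin, and the shatter coefficient of the base class. If one complexity term has to serve all classifiers, the best computable substitute for $d$ is $\min\{d^2,\sqrt{dn}\}$. In particular, $d$ can be approximated within a factor $n^{1/3}$ and no better. If the complexity term may depend on the classifier, nothing is lost: a form of Gaussian elimination assigns to each voting classifier a number of order at most $d$ that may replace $d$ in its error bound. This applies even to convex combinations of binary features, for which we show that $d$ has no efficient approximation within an almost polynomial factor, under the exponential time hypothesis.

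**Keywords:** classification, margin-based bounds, fat-shattering dimension, voting classifiers, oracle complexity

## 1. Introduction

An error bound that adapts to the training sample is useful for model selection only if it can be evaluated. Antos, Kégl, Linder, and Lugosi (2002) bounded the probability of error by means of the empirical fat-shattering dimension, and computed this dimension for a particular convex hull on the real line. For general convex hulls they proposed a weaker bound that needs only one optimization over the base class, and they regarded the loss as the cost of feasibility. In this paper we ask how large that cost has to be. The answer turns on whether the complexity term is allowed to look at the classifier whose error it bounds.

Let $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$, $n\ge2$, be independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\{0,1\}$. Let $\mathcal H$ be a class of base classifiers $h:\mathcal X\to\{0,1\}$, and let $\mathcal F$ consist of all finite convex combinations $f=\sum_{j=1}^Tw_jh_j$ of its elements. The function $f$ predicts $1$ where $f\ge1/2$, and $L(f)$ is the probability that its prediction is wrong. For $0<\gamma\le1/2$, put

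$$\operatorname{margin}(u,y)=(2y-1)(u-1/2),\qquad \widehat L_n^\gamma(f)=\frac1n\sum_{i=1}^nI_{\{\operatorname{margin}(f(X_i),Y_i)<\gamma\}}.$$

Points $x_1,\dots,x_m$ are $\gamma$-shattered by $\mathcal F$ if there are levels $\theta_1,\dots,\theta_m$ such that, for each $\sigma\in\{-1,1\}^m$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-\theta_i)\ge\gamma$ for all $i$. The size of a largest $\gamma$-shattered subsample is $\mathrm{fat}_{\mathcal F,X_1^n}(\gamma)$. Throughout,

$$d=\mathrm{fat}_{\mathcal F,X_1^n}(\gamma),\qquad d_*=\lceil(d+1)\log_2(1/\gamma)\rceil .$$

We write $\mathbf h=(h(X_1),\dots,h(X_n))$. An *oracle* for $\mathcal H$ receives $a\in\mathbb R^n$ and returns some $h\in\mathcal H$ maximizing $\langle a,\mathbf h\rangle$. This is weighted empirical risk minimization, the usual subroutine of boosting. We also assume that a number $N\ge2$ is known which bounds the number of distinct restrictions of $\mathcal H$ to any $2n$ points. One may take $N=|\mathcal H|$, or $N=(2n+1)^V$ if $\mathcal H$ has VC dimension $V\geq1$.

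The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides powers of $\ln(nN/\gamma)$ and $\ln(1/\delta)$. Running times of oracle algorithms count arithmetic operations. We make the customary measurability assumptions.

Theorem 2 of Antos et al. (2002) implies that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$L(f)\le\widehat L_n^\gamma(f)+\sqrt{\eta\,\widehat L_n^\gamma(f)}+\eta, \tag{1}$$

where $\eta=C(\mathrm{fat}_{\mathcal F,X_1^n}(\gamma/8)+\ln(2/\delta))\ln^2n/n$. Cortes, Mohri, and Suresh (2021) give further inequalities of this type. The computable alternative of Antos et al., which builds on Koltchinskii and Panchenko (2002), adds to the margin error a term of order up to $\gamma^{-1}\sqrt{\ln N/n}$.

Several lines of work have improved on that alternative. The bounds that began with Schapire et al. (1998) give (1) with $\eta$ of order roughly $\ln N/(\gamma^2n)$. Their sharpest forms are due to Høgsgaard and Larsen (2025), Larsen and Schalburg (2025), and Høgsgaard (2026). These are worst-case results, and they do not improve when $d$ is much smaller than $\gamma^{-2}$. Localized empirical complexities of convex hulls were studied by Bousquet, Koltchinskii, and Panchenko (2002).

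Closest to our first theorem are the results of Koltchinskii, Panchenko, and Lozano (2003) and Koltchinskii and Panchenko (2005). Their complexity terms depend on the individual classifier, through the decay of its weights or the clustering of its voters. As far as we know, no efficiently computable bound has been shown to attain $\eta=\widetilde O(d/n)$ for every base class and sample. On the computational side, Manurangsi and Rubinstein (2017) proved hardness of approximation for the VC dimension, which is at most $\log_2N$. We know of no earlier result on approximating the fat-shattering dimension of a general convex hull.

Section 2 gives a computable bound, depending on the classifier, with $\eta=\widetilde O(d/n)$. Section 3 describes what can be computed for the whole class at once, and Section 4 shows that this cannot be improved. Two examples follow in Section 5, and all proofs are collected in Section 6.

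## 2. Bounding by a pivot count

The procedure in Figure 1 tries to predict the vote of each base classifier at each sample point by a linear combination of its votes at a few selected points. The residual of $h$ at the $l$th point is $\langle z_l,\mathbf h\rangle$. For a trial value $k$, the procedure seeks to achieve

$$\max_{h\in\mathcal H}|\langle z_l,\mathbf h\rangle|\le k\gamma
\quad\text{and}\quad
\sum_{j=1}^Tw_j\langle z_l,\mathbf h_j\rangle^2\le k\gamma^2,\qquad l=1,\dots,n, \tag{2}$$

using at most $k$ selected points. The first condition concerns the whole base class and is checked by calling the oracle on $\pm z_l$. The second concerns only the voters of $f$.

```
PivotCount(X, f = Σ_j w_j h_j, γ)

for k ← 1, 2, 4, 8, ... do
    z_l ← e_l for l = 1, ..., n
    repeat k times
        if |<z_i, h>| > kγ for some i and some h in H then
            c ← h
        else if Σ_j w_j <z_i, h_j>² > kγ² for some i then
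            c ← Σ_j w_j <z_i, h_j> h_j
        else
            return k
        y ← z_i
        z_l ← z_l − (<z_l, c> / <y, c>) y for l = 1, ..., n
```

Figure 1: Computation of the pivot count. Base classifiers stand for their vectors of values on the sample, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

We call the returned value $k(f)$ the *pivot count*. It may depend on the representation of $f$ and on the choices made along the way. The following theorem holds for all of these simultaneously.

**Theorem 1** *The computation of $k(f)$ takes at most $4nk(f)$ oracle calls and $O(n^2Tk(f))$ operations, and the following statements hold.*

*(a) For every sample and every $f\in\mathcal F$,*
$$k(f)\le\min\{128\,d_*,\ 2\gamma^{-2},\ 2n\}.$$

*(b) For every distribution and $0<\delta<1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies (1) with*
$$\eta=\frac Cn\Big(k(f)\ln n\,\ln(nN)+\ln\frac1\delta\Big).$$

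Thus any voting classifier, however it was trained, can be given a bound with $\eta=\widetilde O(d/n)$ in polynomial time. For a base class of fixed VC dimension, the loss against the form of (1) quoted above is at most a factor of order $\ln(1/\gamma)$.

**Remark.** The two kinds of step in Figure 1 are those of Gaussian elimination and of the pivoted Cholesky method (see Fine and Scheinberg, 2001). Their thresholds serve two purposes. They are large enough that too many violations produce a large determinant, and hence a large shattered set. They are also small enough that, by Bernstein's inequality, about $k\ln n$ randomly drawn voters estimate every mean residual to within $\gamma/2$. The main work in the proof is to carry (2) over to points outside the training sample, uniformly in $f$.

## 3. A bound for the whole class

Theorem 1 does not yield an upper estimate of $d$, since a particular classifier may have a small pivot count even when $d$ is large. The next result provides such an estimate.

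**Theorem 2** *There is a randomized polynomial-time algorithm, making $O(n\ln(n/\delta))$ oracle calls, whose output $\widehat d$ always satisfies*
$$\widehat d\le C\min\big\{d_*^2,\ \sqrt{nd_*}\big\}\ln N$$
*and, for every sample, satisfies $\widehat d\ge d$ with probability at least $1-\delta$.*

Since $\min\{x,\sqrt{n/x}\}\le n^{1/3}$, the algorithm approximates $d+1$ within a factor $\widetilde O(n^{1/3})$. Substituting $\widehat d$ for $d$ in Theorem 1(a) gives (1) with one computable value of $\eta$ for all $f$, namely

$$\eta=\widetilde O\Big(\min\Big\{\frac{d_*^2}{n},\ \sqrt{\frac{d_*}{n}}\Big\}\Big). \tag{3}$$

## 4. Lower bounds

Both terms in (3) are necessary. Consider randomized procedures that are given the data, $\gamma$, and $N$, make at most $Q$ oracle calls, and have unlimited computing time.

Such a procedure is a *uniform bound* if, for every base class with at most $N$ elements, every oracle for it, and every distribution, its output $B$ satisfies

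$$\mathbf P\big\{L(f)\le B\text{ for all }f\in\mathcal F\text{ with }\widehat L_n^\gamma(f)=0\big\}\ge9/10 .$$

It is a *dimension estimate* if, for every such class and oracle and every sequence of $n$ points, its output is at least $d$ with probability at least $9/10$.

**Theorem 3** *Let $1/n\le\gamma\le1/32$, $Q\ge1$, and $N\ge Cn^3Q$. Put $\beta=\min\{\gamma^{-2},\sqrt{n/\gamma}\}$. Each of the following holds for some base class with at most $N$ elements whose convex hull $(\gamma/8)$-shatters no set of more than $C\gamma^{-1}\ln N$ points.*

*(a) For some oracle and distribution, every uniform bound returns at least $c\beta/n$ with probability at least $1/2$.*

*(b) For some oracle and sequence of $n$ points, every dimension estimate returns at least $c\beta$ with probability at least $1/2$.*

When $Q$ is polynomial in $n$, we may take $\ln N=O(\ln n)$. The classes in the theorem then have $d=O(\gamma^{-1}\ln n)$, so Theorem 2 and (3) are optimal up to logarithms over the whole range of $d$.

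For example, let $\gamma=n^{-1/3}$. For the class in (a), Theorem 1 certifies an error of $\widetilde O(n^{-2/3})$ for each classifier with zero margin error. Yet no efficient procedure can certify an error below $cn^{-1/3}$ for all of them together. This includes every uniform bound based on maximum discrepancy or on global or local Rademacher averages, provided it is evaluated with polynomially many oracle calls.

**Remark.** For a base class of VC dimension $V$, the quantity $\ln N$ may be of order $V\ln n$. Our upper and lower bounds therefore match when $V$ is fixed or polylogarithmic in $n$. We do not determine the best dependence on larger $V$.

## 5. Examples

### 5.1 Example 1: intervals

Let $\mathcal H$ consist of the indicators of intervals. Antos et al. (2002) used this class to illustrate the loss in their computable bound, noting that $d\le2/\gamma+1$. After sorting, an oracle call is a maximum-sum subinterval problem and takes linear time. Since we may take $N=(2n+1)^2$, Theorem 1 gives

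$$\eta=O\Big(\frac{\gamma^{-1}\ln(1/\gamma)\ln^2n+\ln(1/\delta)}{n}\Big).$$

The general procedure thus finds the dependence $1/\gamma$, in place of $1/\gamma^2$, without using any estimate of $d$.

### 5.2 Example 2: binary features

Let $\mathcal X=\{0,1\}^n$, and let $\mathcal H$ consist of the $n$ coordinate functions. The sample is then an $n\times n$ binary matrix whose columns are the base classifiers. The oracle is trivial, so Theorems 1 and 2 apply directly. Theorem 3 does not apply, because the whole class is visible. Nevertheless, the dimension remains hard to approximate.

**Theorem 4** *Assume the exponential time hypothesis. There is a constant $C$ such that no polynomial-time algorithm, given the sample and $\gamma$, always returns a number between $d$ and $n^{1/(\ln\ln n)^C}(d+1)$.*

We leave open the exact approximation factor for explicitly listed base classes.

## 6. Proofs

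We begin with two lemmas that connect shattering with linear algebra. For Euclidean linear classifiers, a connection of this kind was used by Sabato, Srebro, and Tishby (2013). The counting argument in the first lemma is due to Rudelson and Vershynin (2006), and we include it for completeness.

**Lemma 5** *If $t\ge d_*$, then for any $t$ sample points and any $t$ base classifiers, the $t\times t$ matrix of their values has determinant at most $t!\,(8\gamma)^t$ in absolute value.*

**Proof.** Let $F$ be a nonempty finite subset of a translate of $2\gamma\mathbb Z^s$. Let $\Sigma(F)$ be the set of pairs $(J,K)$ where $J\subset\{1,\dots,s\}$ and $K$ is a lattice cube of side $2\gamma$ contained in the projection of $\operatorname{conv}F$ onto $\mathbb R^J$. The empty set $J$ contributes one pair. We claim that $|F|\le|\Sigma(F)|$.

This is clear if $|F|=1$. Otherwise choose a coordinate $i$ and a lattice level $a$ that split $F$ into nonempty parts $F_-\subset\{x_i\le a\}$ and $F_+\subset\{x_i\ge a+2\gamma\}$. If $(J,K)$ belongs to both $\Sigma(F_-)$ and $\Sigma(F_+)$, then $i\notin J$. By convexity, $(J\cup\{i\},K\times[a,a+2\gamma])$ belongs to $\Sigma(F)$, and it belongs to neither $\Sigma(F_-)$ nor $\Sigma(F_+)$. Hence $|\Sigma(F)|\ge|\Sigma(F_-)|+|\Sigma(F_+)|$, and the claim follows by induction.

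Let $v$ be the volume of the restriction of $\mathcal F$ to $s$ sample points. Some translate of the lattice has at least $v/(2\gamma)^s$ points in this convex subset of $[0,1]^s$. Every pair $(J,K)$ arising from these points exhibits a $\gamma$-shattered set, so $|J|\le d$. For each $J$ there are at most $(2\gamma)^{-|J|}$ cubes. Therefore $v\le(4\gamma)^s(2\gamma)^{-d}$.

In the given matrix, subtract the column of the first classifier from the other columns, and expand along the first column. Each cofactor is, up to sign, $(t-1)!$ times the volume of a simplex contained in the restriction of $\mathcal F$ to $t-1$ points. The absolute value of the determinant is thus at most

$$t!\,(4\gamma)^{t-1}(2\gamma)^{-d}\le t!\,(4\gamma)^t\gamma^{-(d+1)}\le t!\,(8\gamma)^t.\qquad\square$$

**Lemma 6** *Let $S$ be $\gamma$-shattered by $\mathcal F$. Suppose that $\mathcal H$ has at most $N$ restrictions to $S$, each within Euclidean distance $R$ of a subspace $W\subset\mathbb R^S$. Then*
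$$\gamma\,(|S|-\dim W)\le R\sqrt{2\ln N}.$$

**Proof.** Let $\theta$ be the vector of levels. For each $a\in\mathbb R^S$, shattering gives $\max_h\langle a,h-\theta\rangle\ge\gamma\|a\|_1$. Take $a=\Pi\sigma$, where $\Pi$ is the orthogonal projection onto $W^\perp$ and $\sigma$ is a vector of independent random signs. Since $\|a\|_1\ge\langle a,\sigma\rangle$ and $\mathbf Ea=0$,

$$\gamma\operatorname{tr}\Pi\le\mathbf E\max_h\langle\sigma,\Pi h\rangle\le R\sqrt{2\ln N}.$$

The last inequality is the usual bound for a maximum of $N$ subgaussian variables. $\square$

We also use a standard consequence of Sauer's lemma:

$(\ast)$ Given $m$ affine functions on $\mathbb R^s$, the set of those that are negative at a point takes at most $(m+1)^s$ values as the point varies.

### Proof of Theorem 1

Each pass through the inner loop uses $2n$ oracle calls and $O(n^2T)$ operations, and there are fewer than $2k(f)$ passes in total. This gives the stated cost.

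Say that $f$ is *$k$-certified* on $n$ given points if, for some representation of $f$, there are a set $I$ of at most $k$ indices and vectors $z_l\in e_l+\operatorname{span}\{e_i:i\in I\}$ satisfying (2).

**Step 1** *The function $f$ is $k(f)$-certified on the sample, and (a) holds.*

**Proof.** Fix $k$, and denote by $i_s,y_s,c_s$ the index and vectors used in the $s$th pivot. By induction, after $s$ pivots,

$$z_l\in e_l+\operatorname{span}\{e_{i_1},\dots,e_{i_s}\},\qquad z_l\perp c_1,\dots,c_s,\qquad z_{i_1}=\dots=z_{i_s}=0 .$$

This proves the first assertion. It also shows that the pivot indices are distinct, so the procedure returns if $k>n$. If $k\ge\gamma^{-2}$, it returns without pivoting. As $k$ runs through powers of two, it remains to show that the procedure returns whenever $k\ge64d_*$.

Suppose instead that it makes $t=d_*$ pivots for such a $k$, and that $b$ of them are of the second kind. We bound a determinant from both sides, as in the analysis of greedy bases by DeVore, Petrova, and Wojtaszczyk (2013).

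Rescaling $c_s$ does not affect the procedure. We may therefore write each vector of the second kind as $c_s=\sum_j\sqrt{w_j}\,U_{js}\mathbf h_j$, where the $T\times b$ matrix $U$ has unit columns and $\langle y_s,c_s\rangle>\sqrt k\,\gamma$. For the other pivots, $|\langle y_s,c_s\rangle|>k\gamma$.

Let $\Delta$ be the determinant of $c_1,\dots,c_t$ restricted to the coordinates $i_1,\dots,i_t$. The vectors $y_s$ are supported on these coordinates and form a unit triangular matrix there. The matrix $(\langle y_s,c_{s'}\rangle)$ is also triangular. Hence

$$|\Delta|=\prod_{s=1}^t|\langle y_s,c_s\rangle|>(k\gamma)^tk^{-b/2}.$$

On the other hand, expanding in the $b$ columns of the second kind gives

$$\Delta=\sum_{J\subset\{1,\dots,T\},\ |J|=b}\det(U_J)\Big(\prod_{j\in J}\sqrt{w_j}\Big)\Delta_J,$$

where $U_J$ consists of the rows of $U$ indexed by $J$, and each $\Delta_J$ is a determinant covered by Lemma 5. The Cauchy–Binet formula and Hadamard's inequality give $\sum_J\det(U_J)^2=\det(U^\top U)\le1$. Also $\sum_J\prod_{j\in J}w_j\le1/b!$. By the Cauchy–Schwarz inequality,

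$$|\Delta|\le t!\,(8\gamma)^t/\sqrt{b!}\,.$$

Since $b\le t\le k$, we have $b!/k^b\ge t!/k^t$. The two estimates of $|\Delta|$ now give $k^t<64^t\,t!$. Thus $k<64d_*$, a contradiction.

In the next two steps, $1\le k\le n$ and $m=\lceil70k\ln(5n)\rceil$. For a finite set $H$, a *sparse form* on $\mathbb R^H$ is a function

$$\mu(r)=\frac1m\sum_{j=1}^m\mu_j\,r(g_j)^2,\qquad g_j\in H,\quad\mu_j\in\{0,1/k,2/k,\dots,2\}.$$

There are at most $((2k+1)|H|)^m$ sparse forms. For a probability distribution $q$ on $H$, write $\|r\|_q^2=\sum_hq(h)r(h)^2$.

**Step 2** *Let $W\subset\mathbb R^H$ be a subspace of dimension at most $k$. Let $K_1,\dots,K_{2n}$ be compact convex subsets of $[-1,1]^H$, each contained in a translate of $W$. For every $q$ there is a sparse form $\mu$ such that*

$$\frac12\|r\|_q^2-\frac3{2k}\le\mu(r)\le\frac32\|r\|_q^2+\frac1{2k}\qquad\text{for all }r\in\bigcup_iK_i. \tag{4}$$

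**Proof.** We sample by leverage scores, following Drineas, Mahoney, and Muthukrishnan (2006). Let $u_1,\dots,u_p$, $p\le k$, be an orthonormal basis of the image of $W$ in $L_2(q)$. On the support of $q$, put

$$\omega(h)=\frac{k+\sum_su_s(h)^2}{k+p}.$$

Then $\omega\ge1/2$, and $q\omega$ is a probability distribution. Draw $g_1,\dots,g_m$ independently from it.

Fix a nonempty $K_i$. Let $r^*$ minimize $\|\cdot\|_q$ on it, and set $\rho^2=\|r^*\|_q^2+1/k$. Consider the random vectors

$$\xi_j=\omega(g_j)^{-1/2}\big(u_1(g_j),\dots,u_p(g_j),r^*(g_j)/\rho\big)\in\mathbb R^{p+1}.$$

Since $(r^*/\rho)^2\le k$, we have $|\xi_j|^2\le2k$. The matrix $\Gamma=\mathbf E\xi_j\xi_j^\top$ is the Gram matrix of an orthonormal system and one further vector of norm at most one, so $\|\Gamma\|\le2$.

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric matrices $Z_j$ of order $p+1$, with $\|Z_j\|\le R$ and $\|\sum_j\mathbf EZ_j^2\|\le v$, satisfy

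$$\mathbf P\Big\{\Big\|\sum_jZ_j\Big\|\ge t\Big\}\le2(p+1)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

Apply it to $Z_j=\xi_j\xi_j^\top-\Gamma$ with $R=2k$, $v=4km$, and $t=m/2$. The right-hand side is at most $2(k+1)e^{-m/(35k)}<1/(2n)$. Hence some choice of the $g_j$ gives $\|m^{-1}\sum_j\xi_j\xi_j^\top-\Gamma\|\le1/2$ for all $i$ at once.

For $r\in K_i$, write $r-r^*=\sum_sa_su_s$ in $L_2(q)$, and let $a=(a_1,\dots,a_p,\rho)$. Convexity and the minimality of $r^*$ give $\langle r^*,r-r^*\rangle_q\ge0$, so

$$|a|^2=\|r-r^*\|_q^2+\|r^*\|_q^2+1/k\le\|r\|_q^2+1/k.$$

Evaluating the two quadratic forms at $a$ yields

$$\Big|\frac1m\sum_{j=1}^m\frac{r(g_j)^2}{\omega(g_j)}-\|r\|_q^2\Big|\le\frac12\Big(\|r\|_q^2+\frac1k\Big).$$

Finally, round each $1/\omega(g_j)$ down to a multiple of $1/k$. Since $|r|\le1$, this lowers the average by at most $1/k$, and (4) follows.

**Step 3** *For every sequence $(x_i,y_i)_{i=1}^{2n}$ there is a family $\mathcal A$ of subsets of $\{1,\dots,2n\}$, with $\ln|\mathcal A|\le Ck\ln n\ln(nN)$, that has the following property. If $P$ is a set of $n$ indices and $f$ is $k$-certified on $(x_i)_{i\in P}$, then some $A\in\mathcal A$ contains every index at which $f$ errs, and $\operatorname{margin}(f(x_i),y_i)<\gamma$ for all $i\in A\cap P$.*

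**Proof.** We combine sample compression (Littlestone and Warmuth, 1986) with the sampling of voters of Schapire et al. (1998), in the variance-sensitive form of Koltchinskii and Panchenko (2005).

Let $H$ be the set of restrictions of $\mathcal H$ to the $2n$ points, and define $v_i\in\mathbb R^H$ by $v_i(h)=h(x_i)$. The weights of $f$ induce a distribution $q$ on $H$ with $f(x_i)=\mathbf E_qv_i$. Let $I\subset P$ be the index set of the certificate, and put

$$W=\operatorname{span}\{v_i:i\in I\},\qquad K_i=\{r\in[-1,1]^H:v_i-k\gamma r\in W\},\quad i=1,\dots,2n.$$

These sets depend on $f$ only through $I$. By (2), for each $i\in P$ the set $K_i$ contains a vector with $\|r\|_q^2\le1/k$.

Take $\mu$ from Step 2. Let $G$ be the set of indices $i$ for which some $r\in K_i$ has $\mu(r)\le2/k$. For each $i\in G$, select such a vector $r_i$ by a rule that depends only on $I$ and $\mu$. The upper bound in (4) shows that $P\subset G$. The lower bound shows that $\|r_i\|_q^2\le7/k$ for every $i\in G$.

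Now draw $g'_1,\dots,g'_m$ independently from $q$. By Bernstein's inequality, for each $i\in G$,

$$\mathbf P\Big\{\Big|\frac1m\sum_jr_i(g'_j)-\mathbf E_qr_i\Big|\ge\frac1{2k}\Big\}\le2e^{-m/(59k)}<\frac1{2n}.$$

Fix a choice for which none of these events occurs. Let $\ell$ be the restriction to $W$ of the linear functional $\mathbf E_q$, and define

$$\varphi_i=\ell(v_i-k\gamma r_i)+\frac{k\gamma}m\sum_jr_i(g'_j),\qquad i\in G.$$

Then $|\varphi_i-f(x_i)|<\gamma/2$ on $G$. Consequently the set

$$A=G^c\cup\{i\in G:\operatorname{margin}(\varphi_i,y_i)<\gamma/2\}$$

has both required properties.

Let $\mathcal A$ consist of all sets given by this formula as $I$, $\mu$, $(g'_j)$, and the linear functional $\ell$ vary. There are at most $(2n+1)^k$ choices of $I$, at most $((2k+1)N)^m$ of $\mu$, and at most $N^m$ of $(g'_j)$. Once these are fixed, each $\varphi_i$ is affine in $\ell$, so $(\ast)$ leaves at most $(2n+1)^k$ sets. Multiplying these numbers proves the bound on $|\mathcal A|$.

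**Step 4** *Statement (b) holds.*

**Proof.** We use the classical symmetrization for relative deviations, as do Antos et al. (2002). Fix $k\le n$ and $\eta\ge2/n$. Let $\mathcal B$ be the event that some $f$ which is $k$-certified on the sample satisfies

$$L(f)-\widehat L_n^\gamma(f)>\sqrt{\eta L(f)}.$$

Such an $f$ has $L(f)>\eta>1/n$. Let $L'(f)$ be its error frequency on an independent second sample of size $n$. A binomial variable whose mean exceeds one is at least its mean with probability at least $1/4$ (Greenberg and Mohri, 2014). If $L'(f)\ge L(f)$, then

$$\frac{L'(f)-\widehat L_n^\gamma(f)}{\sqrt{(L'(f)+\widehat L_n^\gamma(f))/2}}\ge\frac{L'(f)-\widehat L_n^\gamma(f)}{\sqrt{L'(f)}}\ge\frac{L(f)-\widehat L_n^\gamma(f)}{\sqrt{L(f)}}>\sqrt\eta .$$

Thus $\mathbf P\{\mathcal B\}$ is at most four times the probability that the leftmost ratio exceeds $\sqrt\eta$ for some $k$-certified $f$.

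Generate the two samples by drawing $n$ pairs of observations and splitting each pair by a fair coin. Condition on the pairs, and take $\mathcal A$ from Step 3. It does not depend on the coins. For $A\in\mathcal A$, let $a$ and $a'$ be the fractions of the first and second samples that lie in $A$.

The function $(a'-a)/\sqrt{a'+a}$ increases in $a'$ and decreases in $a$. By Step 3, the event above therefore implies that $a'-a>\sqrt{\eta(a'+a)/2}$ for some $A\in\mathcal A$. For fixed $A$, the sum $a'+a$ does not depend on the coins, and $n(a'-a)$ is a sum of at most $n(a'+a)$ independent signs. Hoeffding's inequality gives

$$\mathbf P\{\mathcal B\}\le4\exp\big(Ck\ln n\ln(nN)-n\eta/4\big).$$

Choose $\eta$ so that this equals $\delta/n$, and take a union bound over $k\le n$. Outside these events, Step 1 gives $L(f)\le\widehat L_n^\gamma(f)+\sqrt{\eta L(f)}$ whenever $k(f)\le n$. This implies $\sqrt{L(f)}\le\sqrt\eta+\sqrt{\widehat L_n^\gamma(f)}$, and hence (1). If $k(f)>n$, the stated $\eta$ exceeds one and (1) is trivial. $\square$

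### Proof of Theorem 2

Start with $W_0=\{0\}$. For $t=0,\dots,n$, let $\Pi_t$ be the orthogonal projection onto $W_t^\perp$. Draw $\lceil\log_2((n+1)/\delta)\rceil$ independent standard Gaussian vectors $g$, and call the oracle on $\pm\Pi_tg$ for each of them. Among the returned vectors, let $a_{t+1}$ maximize $|\Pi_ta|$. Put $\pi_t=|\Pi_ta_{t+1}|$ and $W_{t+1}=W_t+\operatorname{span}\{a_{t+1}\}$. The output is

$$\widehat d=\min\Big\{\frac{2\ln N}{\gamma^2},\ \min_{0\le t\le n}\Big(t+\frac{4\pi_t\ln(20N)}\gamma\Big)\Big\}.$$

We first show that $\widehat d\ge d$ with probability at least $1-\delta$. Let $R_t=\max_h|\Pi_t\mathbf h|$. For one Gaussian vector, $\max_h|\langle g,\Pi_t\mathbf h\rangle|\ge R_t/2$ with probability at least $0.6$. With probability at least $0.9$,

$$|\langle g,\Pi_t\mathbf h\rangle|\le|\Pi_t\mathbf h|\sqrt{2\ln(20N)}\qquad\text{for all }h.$$

Both events occur with probability at least $1/2$. Hence, with probability at least $1-\delta$, we have $R_t\le2\pi_t\sqrt{2\ln(20N)}$ for every $t$.

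Apply Lemma 6 to a largest shattered subsample and to the restriction of $W_t$. This gives $d\le t+4\pi_t\ln(20N)/\gamma$. Applying the lemma with $W=\{0\}$ and $R=\sqrt d$ gives $d\le2\ln N/\gamma^2$.

For the upper bound, put $t=d_*$. If $\pi_s=0$ for some $s\le\min\{t,n\}$, then $\widehat d\le\min\{t,n\}$ and we are done. Otherwise $t<n$, and $a_1,\dots,a_t$ are linearly independent binary vectors. One of their $t\times t$ minors is a nonzero integer, so Lemma 5 gives $1\le(8\gamma t)^t$. Thus $1/\gamma\le8t$ and $\widehat d\le128t^2\ln N$.

Moreover, the Cauchy–Binet formula and Lemma 5 give

$$\prod_{s<t}\pi_s^2\le\binom nt(t!)^2(8\gamma)^{2t}\le(64\gamma^2nt)^t.$$

Some $s<t$ therefore has $\pi_s\le8\gamma\sqrt{nt}$, and so $\widehat d\le t+32\sqrt{nt}\ln(20N)$. $\square$

### Proof of Theorem 3

We hide a structured family of sets behind a much larger random family. Hiding a random set from an oracle is a familiar method in submodular optimization (Svitkina and Fleischer, 2011).

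Let $\mathcal X=\{1,\dots,M\}$, where $M=10n$ for (a) and $M=n$ for (b). We identify sets with their indicators. Let $b\ge2$ be the largest power of two not exceeding $\min\{2\gamma n,(16\gamma)^{-2}\}$, and let $p=\lfloor1/(16\gamma\sqrt b)\rfloor\ge1$. Then

$$c\beta\le pb\le n,\qquad b/2\le\gamma M.$$

Let $\nu$ be the uniform distribution on subsets of $\mathcal X$ of size $b/2$.

**Step 1** *There is a class $\mathcal H_0$ with at most $N-2n$ elements, containing both constant classifiers, whose convex hull $(\gamma/8)$-shatters no set of more than $C\gamma^{-1}\ln N$ points, and such that*

$$\nu\Big\{h:\langle a,h\rangle>\max_{h'\in\mathcal H_0}\langle a,h'\rangle\Big\}\le\frac1{20nQ}\qquad\text{for all }a\in\mathbb R^M. \tag{5}$$

**Proof.** Take the two constants together with $20nQ(M+1)^2$ independent draws from $\nu$. The assumption on $N$ gives the required cardinality, and also $M\le N$.

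By $(\ast)$, open halfspaces cut out at most $2^{(M+1)^2}$ subsets of $\{0,1\}^M$. A subset of measure greater than $1/(20nQ)$ is missed by all draws with probability at most $e^{-(M+1)^2}$. Thus (5) fails with probability less than $1/2$.

Let $m=2\lceil2000\gamma^{-1}\ln N\rceil$ and $u=\lceil2e\gamma m\rceil\le6\gamma m$. Call a draw *heavy* for an $m$-point set if it contains at least $u$ points of that set. This has probability at most $\binom mu\gamma^u\le2^{-u}\le N^{-4}$. The probability that some $m$-point set has $m/2$ heavy draws is therefore at most $M^mN^{m/2}N^{-2m}<1/2$. Fix an outcome for which neither failure occurs.

Suppose that an $m$-point set is $(\gamma/8)$-shattered. Apply Lemma 6 at this scale, with $W$ spanned by the heavy draws and the constant one, and with $R=\sqrt u$. We obtain $\gamma m/16\le\sqrt{12\gamma m\ln N}$, that is, $\gamma m\le3072\ln N$. This contradicts the choice of $m$.

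**Step 2** *There are a set $S$ of $pb$ points and a family $\mathcal P$ of at most $2n$ sets of size $b/2$ with the following property. For every $A\subset S$, some convex combination $f_A$ of the constants and the members of $\mathcal P$ equals $1/2+\gamma$ on $A$ and is at most $1/2-\gamma$ elsewhere.*

**Proof.** Divide $S$ into $p$ blocks of size $b$. On each block take the rows $\chi_0\equiv1,\chi_1,\dots,\chi_{b-1}$ of a Hadamard matrix, and put into $\mathcal P$ the sets $\{\chi_j=1\}$ and $\{\chi_j=-1\}$ for $j\ge1$.

On one block, write $I_A=\sum_j\alpha_j\chi_j$. Parseval's identity gives $\sum_j|\alpha_j|\le\sqrt b$. For $j\ge1$, the function $\alpha_j\chi_j+|\alpha_j|$ is a nonnegative multiple of a member of $\mathcal P$. The indicator of the block is the sum of two members. Hence, on this block, $I_A+\sqrt b$ is a nonnegative combination of members of $\mathcal P$. Each member has mean $1/2$ on its block, so the total weight is at most $2(1+\sqrt b)\le4\sqrt b$.

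Now set

$$f_A=\big(1/2-\gamma-2\gamma\sqrt b\big)+2\gamma\big(I_A+\sqrt b\,I_S\big).$$

The second term uses total weight at most $8\gamma p\sqrt b\le1/2$. The first term is a constant in $[0,1/2]$. Giving the remaining weight to the zero classifier completes the convex combination.

**Step 3** *Statements (a) and (b) hold.*

**Proof.** Apply to $S$ and $\mathcal P$ a uniformly random permutation of $\mathcal X$, independent of everything else, and let $\mathcal H_1=\mathcal H_0\cup\mathcal P$. Each member of $\mathcal P$ now has distribution $\nu$. Fix an oracle for $\mathcal H_0$. Let the oracle for $\mathcal H_1$ give the same answer unless a member of $\mathcal P$ is strictly better.

Run the procedure on both classes with the same data and internal randomness. The queries in the run on $\mathcal H_0$ are independent of the permutation. By (5), the probability that some member of $\mathcal P$ is strictly better on one of these queries is at most $2nQ/(20nQ)=1/10$. Otherwise the two runs coincide.

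For (b), let the sample list all of $\mathcal X$. By Step 2, the convex hull of $\mathcal H_1$ $\gamma$-shatters $S$. The output on $\mathcal H_0$ is therefore at least $pb$ with probability at least $8/10$.

For (a), let $X$ be uniform on $\mathcal X$ and let $Y=0$. Let $A$ be the set of points of $S$ that do not occur in the sample. The expected number of points of $S$ that do occur is at most $|S|/10$. By Markov's inequality, $|A|\ge|S|/2$ with probability at least $4/5$. In that case $\widehat L_n^\gamma(f_A)=0$ and $L(f_A)\ge pb/(20n)$. Since the procedure is valid for $\mathcal H_1$, its output on $\mathcal H_0$ is at least $pb/(20n)$ with probability at least $1-1/10-1/5-1/10>1/2$. $\square$

### Proof of Theorem 4

Manurangsi (2017) proved the following for some constant $C_0$, with $\tau=n^{-1/(\ln\ln n)^{C_0}}$. Under the exponential time hypothesis, no polynomial-time algorithm, given a graph on $n$ vertices and an integer $\kappa$, distinguishes between these two cases:

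(i) the graph has a clique of size $\kappa$;

(ii) every set of $\kappa$ vertices spans at most $\tau\binom\kappa2$ edges.

We may assume that $n$ is large. We may also assume that $\kappa\ge\tau^{-1/2}$, since otherwise a graph in case (ii) has no edges.

Take a sample space of polynomial size for four-wise independent unbiased bits $(\xi_{ij})_{i,j\le n}$ (Alon, Babai, and Itai, 1986). For each of its points, form the sample in which the $j$th feature of $X_i$ is $\xi_{ij}$ if $i=j$ or $ij$ is an edge, and is zero otherwise. Set $\gamma=1/(1000\lceil\sqrt\kappa\rceil)$.

In case (i), let $B=(2\xi_{ij}-1)$, with both indices restricted to the clique. Then $\operatorname{tr}BB^\top=\kappa^2$ and $\mathbf E\operatorname{tr}[(BB^\top)^2]\le2\kappa^3$. Fix a point of the sample space where the latter trace is at most $2\kappa^3$. The eigenvalues of $BB^\top$ that are at least $\kappa/2$ sum to at least $\kappa^2/2$. By the Cauchy–Schwarz inequality, there are at least $\kappa/8$ of them.

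The feature matrix on the clique differs from $B/2$ by a matrix of rank one. It therefore has at least $t=\lceil\kappa/16\rceil$ singular values of size at least $\sqrt{\kappa/8}$. The squares of its $t\times t$ minors sum to at least $(\kappa/8)^t$, and there are at most $(16e)^{2t}$ such minors. One of them has absolute value at least

$$(\sqrt\kappa/124)^t>t!\,(8\gamma)^t.$$

Lemma 5 implies $t<d_*$, so $d\ge c\kappa/\ln n$ for this sample.

In case (ii), consider any of the samples. Let $S$ be a shattered set of size $2m$, where $1\le m\le\kappa/3$. Let $J$ consist of the $m$ vertices with the most neighbors in $S$. Since $|S\cup J|\le\kappa$, the numbers of neighbors in $S$ of the vertices of $J$ sum to at most $\tau\kappa^2$. Every column outside $J$ thus has at most $1+\tau\kappa^2/m$ ones on $S$. Lemma 6, with $W$ spanned by the columns in $J$, gives

$$\gamma^2m^2\le2(1+\tau\kappa^2/m)\ln n .$$

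It follows that

$$m\le C\max\big\{\sqrt{\kappa\ln n},\ \kappa(\tau\ln n)^{1/3}\big\}\le C\kappa\tau^{1/4}\sqrt{\ln n}.$$

For large $n$ this excludes $m=\lfloor\kappa/3\rfloor$. Since subsets of shattered sets are shattered, we conclude that $d+1\le C\kappa\tau^{1/4}\sqrt{\ln n}$ for every one of the samples.

For large $n$, the bounds in the two cases differ by a factor of at least $\tau^{-1/5}$. An algorithm as in the theorem, with exponent $C_0+1$, could be run on all the samples, and its largest output would distinguish (i) from (ii). $\square$
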